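\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\def\Ex{\mathbb E}
\def\indyk{\mathbb I}
\def\hth{\hat\theta}

\title{RankLasso without $U$-statistics -- a short proof of the estimation error bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Lasso applied to the ranks of the responses in a high-dimensional single index model, with unknown link function and noise distribution. Rejchel and Bogdan bounded the error of this estimator in every $l_q$-norm, handling the dependence between ranks by the theory of $U$-statistics. We give a short, self-contained proof of their theorem, including its sharper form for normal predictors, with explicit constants. The dependence is removed by one application of convexity, which shows that the normalized ranks are within Euclidean distance of order one of independent scores. The guarantees for thresholded and weighted RankLasso also follow, the latter with one assumption fewer.
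\end{abstract}

List of keywords: cone invertibility factor, Lasso, model selection, ranks, single index model

\section{Introduction}

Selecting a few relevant predictors from many is especially difficult when the noise has heavy tails and the regression function is nonlinear. Both features are allowed in the single index model
\begin{equation}\label{model}
Y_i=g(\beta'X_i,\varepsilon_i),\qquad i=1,\ldots,n,
\end{equation}
where $X_i\in\mathbb R^p$, and neither $g$ nor the law of $\varepsilon_i$ is known. One wants to find the set $T=\{j:\beta_j\neq0\}$. A convenient method is to compute the ranks $R_i=\sum_{k=1}^n\indyk(Y_k\le Y_i)$ and pass them to Lasso \cite{Tib}:
\begin{equation}\label{rlasso}
\mbox{\bf RankLasso:}\qquad
\hth\in\arg\min_{\theta\in\mathbb R^p}\ Q(\theta)+\lambda|\theta|_1,
\end{equation}
where
$$
Q(\theta)=\frac1{2n}\sum_{i=1}^n\left(R_i/n-1/2-\theta'X_i\right)^2 .
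$$

The method originates in \cite{ZZ,WZ}, and \cite{WZ} proves selection consistency under the irrepresentable condition. Rejchel and Bogdan \cite[Theorem 2]{RB} obtained a nonasymptotic $l_q$ error bound that avoids this condition and lets $p$ grow exponentially in a power of $n$. This is the main theorem of their paper, and their high-dimensional selection results rest on it. Later work treats inference \cite{YSGZ} and models with latent factors \cite{SHTLG}. The latter paper gives $l_1$ and $l_2$ rates in probability, for jointly subgaussian predictors and under eigenvalue conditions. We know of no proof of the theorem in its full form other than the original one, which is built on an exponential inequality for $U$-statistics with unbounded kernels.

In this paper we give a simpler proof. We regard the normalized ranks as independent scores plus a remainder, and we bound only the Euclidean length of the remainder. The closest earlier idea is due to Neykov, Liu and Cai \cite[Corollary 2.15]{NLC}. For normal predictors and under the irrepresentable condition, they show that sign recovery tolerates an estimated transformation of the responses, provided that its Euclidean error is $O(\sqrt{\log p})$. For ranks the usual source of such a bound is the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas}, see e.g.\ \cite{Lei}. We show that no uniform result of this kind is needed. A single rank is conditionally binomial, and convexity does the rest. The only other probabilistic input is a Chernoff bound for independent products, which we also prove.

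Section \ref{results} contains the assumptions and the statements. In Subsection \ref{road} we outline the argument, compare it with the original one and credit its standard parts. All proofs are in the appendix.

\section{Estimation and selection properties of RankLasso}\label{results}

\subsection{Assumptions and notation}

We work in the model \eqref{model} with $\beta\ne0$.

\begin{assumption}\label{as1}
The pairs $(X_i,\varepsilon_i)$ are i.i.d., $X_1$ and $\varepsilon_1$ are independent, and $\Ex X_1=0$. The matrix $H=\Ex X_1X_1'$ is positive definite and has unit diagonal.
\end{assumption}

\begin{assumption}\label{as2}
There is $d\in\mathbb R^p$ such that $\Ex(X_1\mid\beta'X_1)=(\beta'X_1)\,d$.
\end{assumption}

We call a random variable $V$ \emph{$s$-subgaussian} if $\Ex e^{uV}\le e^{s^2u^2/2}$ for all real $u$.

\begin{assumption}\label{as3}
Each $X_{1j}$ is $\tau$-subgaussian, and so is $v'X_1$ for each vector $v$ supported on $T$ with $|v|_2=1$.
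\end{assumption}

These are the hypotheses of \cite[Theorem 2]{RB}, with absolute continuity and monotonicity left out. In particular, ties are allowed. The scale of $\beta$ can be moved into $g$, so we take $\beta'H\beta=1$. Our notation is as follows:\\
- $p_0$ is the size of $T$, $T'$ is its complement, and $\theta_T$ is the restriction of $\theta$ to $T$,\\
- $\kappa$ is the smallest eigenvalue of $(H_{jk})_{j,k\in T}$,\\
- $\hat H=\frac1n\sum_iX_iX_i'$, and $|M|_\infty=\max_{j,k}|M_{jk}|$ for a matrix $M$,\\
- $Z_i=\beta'X_i$, and $F(y)=P(Y_1\le y)$.

\subsection{Identifying the direction of $\beta$}\label{direction}

The target of RankLasso is $\theta^0=\arg\min_\theta\Ex Q(\theta)$. We split the normalized ranks as
\begin{equation}\label{split}
R_i/n-1/2=U_i+D_i,
\end{equation}
where
$$
U_i=\frac{1+(n-1)F(Y_i)}{n}-\frac12,\qquad
D_i=\frac1n\sum_{k\ne i}\left[\indyk(Y_k\le Y_i)-F(Y_i)\right].
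$$
The pairs $(X_i,U_i)$ are i.i.d., $|U_i|\le1/2$ and $\Ex(D_i\mid X_i,\varepsilon_i)=0$. Thus $\theta^0$ is exactly the population least squares coefficient of $U_1$ on $X_1$. The classical argument of \cite{Bri,LD} therefore applies unchanged and gives \cite[Theorem 1]{RB}.

\begin{theorem}\label{support}
Under Assumptions \ref{as1} and \ref{as2},
$$
H\theta^0=\Ex U_1X_1,\qquad \theta^0=\gamma\beta,\qquad \gamma=\Ex U_1Z_1\in[-1/2,1/2].
$$
If moreover $n\ge2$, $F$ is strictly increasing and $g$ is strictly increasing in its first argument, then $\gamma>0$.
\end{theorem}

\subsection{High-dimensional bounds}\label{highdim}

\subsubsection{Estimation error of RankLasso}

For $\xi>1$ and $q\in[1,\infty]$, the population cone invertibility factor \cite{YZ} is the positive number
$$
F_q(\xi)=\inf_{0\ne\theta\in\mathcal C(\xi)}\frac{p_0^{1/q}|H\theta|_\infty}{|\theta|_q},
\qquad
\mathcal C(\xi)=\{\theta:|\theta_{T'}|_1\le\xi|\theta_T|_1\}.
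$$
The following result is \cite[Theorem 2]{RB}, with its universal constants identified as $K_1=256$, $K_2=10$ and $K_3=3$.

\begin{theorem}\label{main}
Let Assumptions \ref{as1}--\ref{as3} hold, and fix $a\in(0,1)$, $q\in[1,\infty]$ and $\xi>1$. If
\begin{equation}\label{ncond}
n\ge\frac{256\,p_0^2\tau^4(1+\xi)^2\log(p/a)}{F_q^2(\xi)}
\end{equation}
and
\begin{equation}\label{lcond}
\lambda\ge10\,\frac{\xi+1}{\xi-1}\,\tau^2\sqrt{\frac{\log(p/a)}{\kappa n}},
\end{equation}
then with probability at least $1-3a$ every solution of \eqref{rlasso} satisfies
\begin{equation}\label{bound}
|\hth-\theta^0|_q\le\frac{4\xi p_0^{1/q}\lambda}{(\xi+1)F_q(\xi)}.
\end{equation}
For $X_1\sim N(0,H)$ the same is true with $\tau$ and $\kappa$ replaced by $1$ in \eqref{ncond} and \eqref{lcond}.
\end{theorem}

The event constructed in the proof does not involve $\lambda$. Hence the bound also covers any data-driven tuning parameter that obeys \eqref{lcond}.

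\subsubsection{Thresholded and weighted RankLasso}

Two refinements of $\hth$ are proposed in \cite{RB}. Thresholded RankLasso selects the set $\{j:|\hth_j|\ge\delta\}$. Weighted RankLasso minimizes
\begin{equation}\label{weighted}
Q(\theta)+\lambda_a\sum_{j=1}^pw_j|\theta_j|,
\end{equation}
where $w_j=1/|\hth_j|$ if $|\hth_j|\le\lambda_a$, and $0\le w_j\le K$ otherwise, for a given constant $K$. An infinite weight forces the coordinate to be zero.

\begin{theorem}\label{modif}
Let $0<C\le\min(\kappa,F_\infty(\xi))$, and let the conditions of Theorem \ref{main} hold with $C$ in place of $F_q(\xi)$. Put $\lambda_a=4\lambda/C$ and suppose that $\theta^0_{\min}:=\min_{j\in T}|\theta^0_j|\ge2\lambda_a$. Then with probability at least $1-3a$:\\
(a) thresholded RankLasso selects exactly $T$ for every $\delta\in[\lambda_a,\theta^0_{\min}/2]$,\\
(b) the function \eqref{weighted} attains its minimum, and every minimizer $\hth^a$ satisfies
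$$
\hth^a_{T'}=0,\qquad |\hth^a-\theta^0|_1\le2p_0(K\lambda_a+\lambda)/\kappa .
$$
\end{theorem}

This contains \cite[Theorems 3 and 4]{RB}. The second of those results also assumes that $p_0\lambda$ is sufficiently small, and its conclusion concerns only some minimizer. Part (b) needs neither restriction.

\subsection{Road map to the proof}\label{road}

By \eqref{split} and Theorem \ref{support},
\begin{equation}\label{grad}
\nabla_jQ(\theta^0)=\frac1n\sum_{i=1}^nX_{ij}(\gamma Z_i-U_i)-\frac1n\sum_{i=1}^nX_{ij}D_i .
\end{equation}
The first term is a centred average of independent products, just like an entry of $\hat H-H$, so one bound (Lemma \ref{products}) controls both. For the second term we show that $D=(D_1,\ldots,D_n)$ satisfies $\Ex\exp(|D|_2^2)\le\sqrt2$ (Lemma \ref{ranks}). The Schwarz inequality then handles all $j$ at once, whatever the dependence between $D$ and the predictors.

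Compared with the proof in \cite{RB}, the following steps disappear:\\
- the representation of a $U$-statistic as an average over permutations, and the extension of an imported Bernstein inequality to such statistics,\\
- the separate concentration arguments for three parts of the gradient and for $\hat H$,\\
- the second moment generating function calculation, needed for normal predictors,\\
- the empirical cone invertibility factor and its comparison lemma, replaced here by the one line \eqref{absorb}.

The individual tools are not new. Lemma \ref{products} is textbook material \cite[Chapter 2]{Wai}. The Bernoulli estimate in Lemma \ref{ranks}, and the use of convexity for averages of dependent variables, go back to Hoeffding \cite{Hoe}. The cone argument is that of \cite{YZ}, also used in \cite{RB}. The entrywise perturbation behind \eqref{absorb} appears in \cite[Corollary 10.1]{GB} and \cite[Lemma 4.1]{HSYYZ}. None of these results is assumed below.

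\appendix
\bigskip\bigskip
\noindent{\Large\bf APPENDIX}

\section{Results from Subsection \ref{direction}}

\begin{proof}[Proof of Theorem \ref{support}]
Since $\Ex D_iX_i=0$, we have
$$
\Ex Q(\theta)=\Ex Q(0)-\theta'\Ex U_1X_1+\theta'H\theta/2,
$$
so $H\theta^0=\Ex U_1X_1$. By Assumption \ref{as2} and independence, $\Ex(X_1\mid Z_1,\varepsilon_1)=Z_1d$. Both $Z_1$ and $U_1$ are functions of $(Z_1,\varepsilon_1)$, and $\Ex Z_1^2=1$. Hence
$$
H\beta=\Ex Z_1X_1=d,\qquad H\theta^0=\Ex U_1X_1=\gamma d .
$$
Thus $\theta^0=\gamma\beta$, and $|\gamma|\le\Ex|Z_1|/2\le1/2$. Finally, $Z_1$ is centred and independent of $\varepsilon_1$, so
$$
\gamma=\frac{n-1}n\,\Ex\, Z_1\left[F(g(Z_1,\varepsilon_1))-F(g(0,\varepsilon_1))\right].
$$
Under the monotonicity conditions the integrand is positive whenever $Z_1\neq0$.
\end{proof}

\section{Results from Subsection \ref{highdim}}

We begin with the two auxiliary lemmas.

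\begin{lemma}\label{products}
(a) If $V$ is $1$-subgaussian, then $\Ex e^{V^2/4}\le\sqrt2$.\\
(b) Let $(V_i,W_i)$ be i.i.d.\ pairs with $\Ex e^{V_1^2/4}\le\sqrt2$ and $\Ex e^{W_1^2/4}\le\sqrt2$. Then for $0<t\le1$
$$
P\left(\Big|\frac1n\sum_{i=1}^nV_iW_i-\Ex V_1W_1\Big|>4t\right)\le2e^{-nt^2/2}.
$$
\end{lemma}

\begin{proof}
(a) For a standard normal $N$ independent of $V$,
$$
\Ex e^{V^2/4}=\Ex e^{VN/\sqrt2}\le\Ex e^{N^2/4}=\sqrt2 .
$$
(b) Put $S_i=V_iW_i/4$. Since $|S_1|\le(V_1^2+W_1^2)/8$, convexity gives $\Ex e^{|S_1|}\le\sqrt2<3/2$. By the exponential series,
$$
\Ex e^{tS_1}\le1+t\Ex S_1+t^2\left(\Ex e^{|S_1|}-1\right)\le e^{t\Ex S_1+t^2/2}.
$$
Markov's inequality yields $P(\sum_i(S_i-\Ex S_i)>nt)\le e^{-nt^2+nt^2/2}$. The same holds for $-S_i$.
\end{proof}

\begin{lemma}\label{ranks}
For any i.i.d.\ responses, $\Ex\exp(|D|_2^2)\le\sqrt2$.
\end{lemma}

\begin{proof}
A centred Bernoulli variable is $\frac12$-subgaussian, because the second derivative of its log moment generating function is a Bernoulli variance, hence at most $1/4$. Given $Y_i$, the variable $nD_i$ is a sum of $n-1$ independent centred Bernoulli variables. So $2\sqrt nD_i$ is $1$-subgaussian. By convexity and Lemma \ref{products}(a),
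$$
\Ex\exp\Big(\sum_{i=1}^nD_i^2\Big)\le\frac1n\sum_{i=1}^n\Ex e^{nD_i^2}\le\sqrt2 .
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Each $X_{1j}$ is $\tau$-subgaussian. Since $\kappa|\beta|_2^2\le\beta'H\beta=1$, the variable $Z_1$ is $\sigma$-subgaussian with $\sigma=\tau/\sqrt\kappa$. For normal predictors both statements hold with $\tau=\sigma=1$. We use nothing else about the tails, so the two cases are proved together. These variables have variance one, so $\tau,\sigma\ge1$.

Put $t=2\sqrt{\log(p/a)/n}$. Conditions \eqref{ncond} and \eqref{lcond} become
\begin{equation}\label{tcond}
4\tau^2t\le\frac{F_q(\xi)}{2(1+\xi)p_0},\qquad 5\tau\sigma t\le\frac{\xi-1}{\xi+1}\lambda .
\end{equation}
Testing the definition of $F_q(\xi)$ on a coordinate vector with index in $T$ gives $F_q(\xi)\le p_0$. Hence $t\le4\tau^2t\le1/4$.

\emph{Step 1: the good event.} Apply Lemma \ref{products}(b) with $V_i=X_{ij}/\tau$ and with $W_i$ equal to $X_{ik}/\tau$, $Z_i/\sigma$ or $2U_i$. Its hypothesis follows from part (a), and for $2U_i$ from $e^{1/4}<\sqrt2$. There are at most $3p^2$ such pairs. Let $\Omega$ be the event that all the corresponding deviations are at most $4t$ and that $|D|_2^2\le nt^2/2$. By the union bound, Lemma \ref{ranks} and Markov's inequality,
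$$
1-P(\Omega)\le(6p^2+\sqrt2)\,e^{-nt^2/2}\le8a^2 .
$$
As $\min(1,8a^2)\le3a$, we have $P(\Omega)\ge1-3a$. From now on we work on $\Omega$.

Here $|\hat H-H|_\infty\le4\tau^2t$, and in particular $\hat H_{jj}\le2$. The first average in \eqref{grad} has mean zero by Theorem \ref{support}. Applying the Schwarz inequality to the second one, we get
\begin{equation}\label{score}
|\nabla_jQ(\theta^0)|\le4|\gamma|\tau\sigma t+2\tau t+\sqrt{\hat H_{jj}|D|_2^2/n}
\le5\tau\sigma t\le\frac{\xi-1}{\xi+1}\lambda .
\end{equation}

\emph{Step 2: the error bound.} Put $\Delta=\hth-\theta^0$ and $r=2\lambda/(\xi+1)$. Optimality of $\hth$ gives $|\nabla_jQ(\hth)|\le\lambda$ and $\hth_j\nabla_jQ(\hth)=-\lambda|\hth_j|$. We also have $\hat H\Delta=\nabla Q(\hth)-\nabla Q(\theta^0)$, and $\Delta_j=\hth_j$ for $j\notin T$. Therefore \eqref{score} implies
$$
|\hat H\Delta|_\infty\le\xi r,\qquad \Delta_j(\hat H\Delta)_j\le-r|\Delta_j|\quad\mbox{for }j\notin T .
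$$
It follows that $0\le\Delta'\hat H\Delta\le\xi r|\Delta_T|_1-r|\Delta_{T'}|_1$, that is, $\Delta\in\mathcal C(\xi)$. By H\"older's inequality and the definition of $F_q(\xi)$,
$$
|\Delta|_1\le(1+\xi)p_0^{1-1/q}|\Delta|_q\le\frac{(1+\xi)p_0}{F_q(\xi)}\,|H\Delta|_\infty .
$$
Together with \eqref{tcond} this gives
\begin{equation}\label{absorb}
|H\Delta|_\infty\le|\hat H\Delta|_\infty+4\tau^2t\,|\Delta|_1\le\xi r+\tfrac12|H\Delta|_\infty .
\end{equation}
So $|H\Delta|_\infty\le2\xi r$, and $|\Delta|_q\le2\xi r\,p_0^{1/q}/F_q(\xi)$, which is \eqref{bound}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{modif}]
We stay on $\Omega$. By \eqref{bound} with $q=\infty$ we have $|\hth-\theta^0|_\infty<\lambda_a$. Thus $|\hth_j|<\lambda_a$ for $j\notin T$, and $|\hth_j|>\theta^0_{\min}/2\ge\lambda_a$ for $j\in T$. This proves (a). It also shows that $\lambda_aw_j\ge1$ for $j\notin T$ and $w_j\le K$ for $j\in T$.

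Inequality \eqref{tcond} now holds with $C\le\kappa$ in place of $F_q(\xi)$, so $|\hat H-H|_\infty\le\kappa/(2p_0)$. Consequently, for $v$ supported on $T$,
\begin{equation}\label{curv}
v'\hat Hv\ge\kappa|v|_2^2-\frac{\kappa}{2p_0}|v|_1^2\ge\frac{\kappa}{2p_0}|v|_1^2 .
\end{equation}
On a sublevel set of \eqref{weighted} the penalty bounds $\theta_{T'}$, and then $Q$ and \eqref{curv} bound $\theta_T$. Hence a minimizer exists.

Any minimizer $\hth^a$ has $Q(\hth^a)\le Q(0)\le1/8$. By the Schwarz inequality,
$$
|\nabla_jQ(\hth^a)|^2\le2\hat H_{jj}\,Q(\hth^a)\le1/2 .
$$
A nonzero coordinate $j\notin T$ would require $|\nabla_jQ(\hth^a)|=\lambda_aw_j\ge1$. Therefore $\hth^a_{T'}=0$. Now $v=\hth^a-\theta^0$ is supported on $T$, so optimality and \eqref{score} give
$$
v'\hat Hv=v'\left[\nabla Q(\hth^a)-\nabla Q(\theta^0)\right]\le(K\lambda_a+\lambda)|v|_1 .
$$
Comparing this with \eqref{curv} proves (b).
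\end{proof}

\end{document}
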